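\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Proofs of Stability and Injectivity\\ for Gaussian Persistence Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistence surfaces and Gaussian persistence curves are smooth functions that represent persistence diagrams in topological data analysis. Chung, Hull, Lawson and Pritchard proved that the curves are stable and that the unweighted surfaces are injective. We give self-contained proofs of these theorems, each a few lines long. Stability comes from the length of a random interval, and injectivity from one limit along a ray. A further short argument shows that the curve itself determines the diagram, as those authors conjectured.
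\end{abstract}

\section{Introduction}

A persistence diagram records the scales at which the topological features of a data set are born and die. Since diagrams do not form a vector space, they are often converted into functions before statistical methods are applied. Such a summary is \emph{stable} if nearby diagrams give nearby functions, and \emph{injective} if the function determines the diagram.

Gaussian persistence curves were defined by Chung, Hull and Lawson \cite{CHL} as integrals of the persistence surfaces of \cite{Adams}. Their theory was developed by Chung, Hull, Lawson and Pritchard \cite{CHLP}. That paper has two principal results, the stability of unweighted curves \cite[Theorem 3.3]{CHLP} and the injectivity of unweighted surfaces \cite[Theorem 4.3]{CHLP}. The first rests on four lemmas about integrals of the normal distribution function and an exact formula for the norm of a curve. The second rests on two inductions on moments and two comparisons of power sums.

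We reprove both results at full strength (Theorems \ref{t:stab} and \ref{t:surf}). For stability, the only Gaussian integral to evaluate is the mean of the positive part of a normal variable. For injectivity, we follow the ray through a farthest point at which the diagrams disagree. We also recover the weighted stability results of \cite{CHLP}, two of which need a corrected constant (Example \ref{e:const}). Finally, \cite[Theorem 4.4]{CHLP} states that the unweighted curve determines the earliest birth and the latest death. We show that it determines the whole diagram, and that the same holds for any fixed nonvanishing weight (Theorem \ref{t:curve}). This settles the second conjecture of \cite{CHLP}, of which we know no earlier proof.

Several ingredients have precedents. D{\l}otko and Gurnari \cite[Proposition 3.1]{DG} prove stability of ordinary Betti curves by comparing intervals, and Lemma \ref{l:int} averages that comparison. Averaging over random perturbations is used as a stabilizing device in \cite{BBW}. Injectivity of surfaces, including the weighted form which is the first conjecture of \cite{CHLP}, already follows from the identifiability of Gaussian mixtures \cite{Teicher,YS}. Kusano, Fukumizu and Hiraoka \cite[Section 3.1]{KFH} obtain it from the universality of the Gaussian kernel. The usual elementary argument for mixtures passes to moment generating functions, chooses a direction outside finitely many hyperplanes, and isolates a dominant term. We keep the classical idea of a dominant term and remove the other two steps, using the familiar fact that a farthest point of a set is an exposed point. The proof of Theorem \ref{t:curve} uses the annihilator method for linear differential equations, in the spirit of Ostrowski's work on relations among antiderivatives \cite{Ostrowski}. None of these cited results is assumed in our proofs.

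Section \ref{s:gpc} contains the definitions and our only lemma. Section \ref{s:stab} treats stability. Section \ref{s:inj} treats injectivity and needs only the definitions.

\section{Gaussian Persistence Curves}\label{s:gpc}

A \textbf{persistence diagram} is a finite multi-set $D$ of points $p=(b,d)\in\R^2$ with $b<d$. The lifespan of $p$ is $\ell(p)=d-b$. We write $L_D$, $\delta_D$ and $\Lambda_D$ for the sum, minimum and maximum of the lifespans in $D$. An empty maximum is $0$, an empty minimum is $\infty$, and $1/\infty=0$.

Fix $\sigma>0$ and put $s=\sigma/\sqrt{\pi}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $|\cdot|$ the Euclidean norm on $\R^2$, let
\[
g_p(z)=\frac{1}{2\pi\sigma^2}\exp\left(-\frac{|z-p|^2}{2\sigma^2}\right).
\]

\begin{definition}[\cite{Adams,CHL}]
For a real-valued weight $\kappa$, the \textbf{persistence surface} and the \textbf{Gaussian persistence curve} of $D$ are
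\[
\rho_{D,\kappa}=\sum_{p\in D}\kappa(p)g_p,
\qquad
G_{D,\kappa}(t)=\iint_{x<t<y}\rho_{D,\kappa}(x,y)\,dx\,dy .
\]
In the unweighted case $\kappa=1$ we write $\rho_D$ and $G_D$.
\end{definition}

Thus $G_{D,\kappa}=\sum_{p\in D}\kappa(p)f_p$, where
\[
f_p(t)=\iint_{x<t<y}g_p(x,y)\,dx\,dy
=\Phi\left(\frac{t-b}{\sigma}\right)\Phi\left(\frac{d-t}{\sigma}\right).
\]

\begin{lemma}\label{l:int}
For points $p,q$ on or above the diagonal,
\[
\|f_p-f_q\|_1\le 2\|p-q\|_\infty
\qquad\text{and}\qquad
\ell(p)\le\|f_p\|_1\le \ell(p)+s .
\]
\end{lemma}

\begin{proof}
Take independent $N(0,\sigma^2)$ variables $X,Y$, the same for all $p=(b,d)$, and let $I_p=\{t: b+X<t<d+Y\}$. By definition, $f_p(t)=\mathbb{P}(t\in I_p)$.

Write $q=(b',d')$. A number in exactly one of $I_p,I_q$ lies between $b+X$ and $b'+X$ or between $d+Y$ and $d'+Y$. By Fubini's theorem,
\[
\|f_p-f_q\|_1\le \Ex\,\|\mathbf 1_{I_p}-\mathbf 1_{I_q}\|_1\le|b-b'|+|d-d'|\le2\|p-q\|_\infty .
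\]
Likewise $\|f_p\|_1$ is the expected length of $I_p$. With $Z=Y-X\sim N(0,2\sigma^2)$, this length is $(\ell(p)+Z)_+$, which lies between $\ell(p)+Z$ and $\ell(p)+Z_+$. Finally $\Ex Z=0$ and $\Ex Z_+=\sqrt2\,\sigma\int_0^\infty z\phi(z)\,dz=s$.
\end{proof}

\section{Stability}\label{s:stab}

A \textbf{matching} of diagrams $C$ and $D$ is a finite list of pairs $(p_i,q_i)$, where the $p_i$ enumerate $C$ together with some diagonal points and the $q_i$ enumerate $D$ together with some diagonal points. Its cost is $\sum_i\eps_i$, where $\eps_i=\|p_i-q_i\|_\infty$. The least possible cost is the \textbf{1-Wasserstein distance} $W=W_1(C,D)$.

Fix an optimal matching. Let $N$ be the set of indices $i$ for which both $p_i$ and $q_i$ are off the diagonal, and let $E$ be the multi-set of the remaining points of $C$ and $D$. Each $p\in E$ is paired with its nearest diagonal point, at distance $\ell(p)/2$, so
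\begin{equation}\label{e:cost}
2W=\sum_{i\in N}2\eps_i+L_E .
\end{equation}

\begin{theorem}\label{t:stab}
For all persistence diagrams $C$ and $D$,
\[
\|G_C-G_D\|_1\le 2\left(1+\frac{\sigma}{\sqrt\pi\,\min\{\delta_C,\delta_D\}}\right)W_1(C,D).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:int} and \eqref{e:cost},
\[
\|G_C-G_D\|_1\le\sum_{i\in N}2\eps_i+\sum_{p\in E}(\ell(p)+s)=2W+s\cdot\#E ,
\]
and $\#E\le L_E/\delta_E\le 2W/\min\{\delta_C,\delta_D\}$.
\end{proof}

This implies \cite[Theorem 3.3]{CHLP}, where the denominator contains $\min\{\delta_C,\delta_D,1\}$.

Next give $C$ and $D$ weights $\kappa_C$ and $\kappa_D$ that vanish on the diagonal, and put $w_i=\kappa_C(p_i)$ and $u_i=\kappa_D(q_i)$. As in \cite{KFH,CHLP}, we separate the motion of a point from the change in its weight:
\begin{equation}\label{e:split}
w_if_{p_i}-u_if_{q_i}=w_i(f_{p_i}-f_{q_i})+(w_i-u_i)f_{q_i}.
\end{equation}
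Let $M_C$ and $M_E$ be the largest absolute weights on $C$ and $E$, each point carrying the weight from its own diagram. Let $M_\gamma=\max_{i\in N}|w_i-u_i|$, let $D'$ be the multi-set of $q_i$ with $i\in N$, and set $B=\max\{2M_C,\,2M_E(1+s/\delta_E)\}$. The following is \cite[Theorem 3.4]{CHLP}.

\begin{theorem}\label{t:weight}
$\|G_{C,\kappa_C}-G_{D,\kappa_D}\|_1\le BW+M_\gamma\|G_{D'}\|_1$.
\end{theorem}

\begin{proof}
By \eqref{e:split} and Lemma \ref{l:int}, the indices in $N$ contribute at most $2M_C\sum_{i\in N}\eps_i+M_\gamma\|G_{D'}\|_1$. The points of $E$ contribute at most $M_E(1+s/\delta_E)L_E$. Now apply \eqref{e:cost}.
\end{proof}

\begin{corollary}\label{c:lip}
If $\kappa_C=\kappa_D=\kappa$ is $K$-Lipschitz for $\|\cdot\|_\infty$, then
\[
\|G_{C,\kappa}-G_{D,\kappa}\|_1\le\min\bigl\{B+K\|G_{D'}\|_1,\ 2M_C+K(\Lambda_D+s)\bigr\}\,W .
\]
This applies to the lifespan weight $\kappa=\ell$ with $K=2$.
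\end{corollary}

\begin{proof}
We have $|w_i-u_i|\le K\eps_i$. Hence $M_\gamma\le KW$, which gives the first bound. For the second, sum \eqref{e:split} over all $i$ and use Lemma \ref{l:int}, noting that $\|f_{q_i}\|_1\le\Lambda_D+s$.
\end{proof}

Corollary 3.5 and Theorem 3.6 of \cite{CHLP} assert such bounds with a maximum of terms in place of a sum. In that form they fail.

\begin{ex}\label{e:const}
Let $\sigma=1$, $\kappa=\ell$, $C=\{(1,11)\}$ and $D=\{(0,12)\}$. Then $W=1$, $E$ is empty and $s<1$. The two constants in question are $\max\{20,2\|G_D\|_1\}<26$ and $20$. However, Lemma \ref{l:int} gives
\[
\|G_{C,\ell}-G_{D,\ell}\|_1\ge 12\cdot12-10(10+s)>34 .
\]
\end{ex}

Our last stability result concerns the normalized weight $\hat\ell_D=\ell/L_D$. Since $L_D\ge\delta_D$, it implies \cite[Theorem 3.7]{CHLP}, without the hypothesis $L_C,L_D\ge1$ made there.

\begin{theorem}\label{t:norm}
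If $C$ and $D$ are nonempty, then $\|G_{C,\hat\ell_C}-G_{D,\hat\ell_D}\|_1\le(4+4s/L_D)W$.
\end{theorem}

\begin{proof}
Sum \eqref{e:split} over all $i$. Since $w_i\ge0$ and $\sum_iw_i=1$, the first terms contribute at most $2W$. Put $\eta_j=\ell(q_j)-\ell(p_j)$. Then $\sum_j|\eta_j|\le2W$ and $L_D(u_i-w_i)=\eta_i-w_i\sum_j\eta_j$, so
\[
\sum_i(w_i-u_i)f_{q_i}=\frac1{L_D}\sum_{i\ne j}w_i\eta_j\,(f_{q_i}-f_{q_j}).
\]
For $i\neq j$ we have $\|f_{q_i}\|_1+\|f_{q_j}\|_1\le L_D+2s$. The second terms therefore contribute at most $2W(1+2s/L_D)$.
\end{proof}

\section{Injectivity}\label{s:inj}

In this section $\kappa$ is any weight with no zeros above the diagonal, for instance $\kappa=1$. This hypothesis is necessary, since a point of weight zero affects neither summary. Let $m_C(q)$ and $m_D(q)$ be the multiplicities of $q$ in the diagrams $C$ and $D$, and put
\[
c_q=\kappa(q)\bigl(m_C(q)-m_D(q)\bigr),\qquad S=\{q: c_q\ne0\}.
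\]
The set $S$ is finite, and it is empty exactly when $C=D$.

\begin{theorem}\label{t:surf}
If $\rho_{C,\kappa}=\rho_{D,\kappa}$, then $C=D$.
\end{theorem}

\begin{proof}
Otherwise choose $p\in S$ with $|p|$ largest. Every other $q\in S$ satisfies $2\langle p,q\rangle<|p|^2+|q|^2\le2|p|^2$. Hence, as $t\to\infty$,
\[
0=\frac{\rho_{C,\kappa}(tp)-\rho_{D,\kappa}(tp)}{g_p(tp)}
=\sum_{q\in S}c_q\exp\left(\frac{|p|^2-|q|^2-2t\,(|p|^2-\langle p,q\rangle)}{2\sigma^2}\right)\longrightarrow c_p .
\]
This contradicts $c_p\neq0$.
\end{proof}

For curves, the leading term of $f_{(b,d)}$ at $+\infty$ depends only on $d$, and the one at $-\infty$ only on $b$. These terms do not show which birth goes with which death. We therefore isolate one birth value with a differential operator before passing to the limit.

\begin{theorem}\label{t:curve}
If $G_{C,\kappa}=G_{D,\kappa}$, then $C=D$.
\end{theorem}

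\begin{proof}
Suppose that $\sum_{q\in S}c_qf_q=0$ with $S$ nonempty. After rescaling we may take $\sigma=1$. For $q=(b,d)$ we have $f_q'=\alpha_q-\beta_q$, where
\[
\alpha_q(t)=\phi(t-b)\Phi(d-t),\qquad \beta_q(t)=\Phi(t-b)\phi(t-d).
\]
Let $V$ be the linear span of the functions $t^ke^{\lambda t-t^2}$ with $k\in\{0,1,2,\dots\}$ and $\lambda\in\R$. The operator $Th=h'+th$ maps $V$ into itself, and
\[
T\alpha_q=b\,\alpha_q-\phi(t-b)\phi(t-d),\qquad
T\beta_q=d\,\beta_q+\phi(t-b)\phi(t-d).
\]
Since $\phi(t-b)\phi(t-d)\in V$, every polynomial $P$ satisfies
\[
P(T)f_q'\equiv P(b)\alpha_q-P(d)\beta_q \pmod V .
\]
Let $a$ be the least birth in $S$, so that every death in $S$ exceeds $a$. Choose $P$ equal to $1$ at $a$ and to $0$ at all other birth and death values in $S$. Applying $P(T)$ to $\sum_{q\in S}c_qf_q'=0$ gives
\[
h(t):=\phi(t-a)\sum_{d:\,(a,d)\in S}c_{(a,d)}\Phi(d-t)\ \in\ V .
\]
Let $d^*$ be the largest $d$ in this sum. By l'H\^opital's rule, $\Phi(-x)\sim\phi(x)/x$ as $x\to\infty$. The term with $d=d^*$ therefore dominates, and for some $A\neq0$,
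\[
h(t)\sim A\,t^{-1}e^{(a+d^*)t-t^2}\qquad(t\to\infty).
\]
In particular $h\ne0$. But a nonzero element of $V$ is asymptotic to its leading term $A't^ke^{\lambda t-t^2}$, found by maximizing first $\lambda$ and then $k$. Comparison forces $\lambda=a+d^*$ and $k=-1$, contradicting $k\ge0$.
\end{proof}

\begin{ex}
The diagrams $C=\{(0,3),(1,2)\}$ and $D=\{(0,2),(1,3)\}$ have the same births and the same deaths. Their ordinary Betti curves agree, and \cite[Theorem 4.4]{CHLP} does not apply to them. With $\sigma=1$, their Gaussian curves differ by
\[
G_C(t)-G_D(t)=\bigl(\Phi(t)-\Phi(t-1)\bigr)\bigl(\Phi(3-t)-\Phi(2-t)\bigr)>0 .
\]
\end{ex}

Both proofs use only that the coefficients $c_q$, $q\in S$, are nonzero real numbers. They thus also cover weights that depend on the diagram: two surfaces, or two curves, agree if and only if $\kappa_Cm_C=\kappa_Dm_D$. For nonempty diagrams with normalized lifespan weights, this says that $m_C$ and $m_D$ are proportional. Rescaling all multiplicities, as in \cite[Example 4.5]{CHLP}, is therefore the only way injectivity can fail for those weights.

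\begin{thebibliography}{9}

\bibitem{Adams}
H.~Adams et al.
Persistence images: a stable vector representation of persistent homology.
\emph{J. Mach. Learn. Res.} 18 (2017). arXiv:1507.06217.

\bibitem{BBW}
P.~Bendich, P.~Bubenik and A.~Wagner.
Stabilizing the unstable output of persistent homology computations.
arXiv:1512.01700.

\bibitem{CHL}
Y.-M.~Chung, M.~Hull and A.~Lawson.
Smooth summaries of persistence diagrams and texture classification.
\emph{Proc. IEEE/CVF CVPR Workshops}, 2020.

\bibitem{CHLP}
Y.-M.~Chung, M.~Hull, A.~Lawson and N.~Pritchard.
Gaussian persistence curves.
arXiv:2205.11353, May 2022.

\bibitem{DG}
P.~D{\l}otko and D.~Gurnari.
Euler characteristic curves and profiles: a stable shape invariant for big data problems.
arXiv:2212.01666.

\bibitem{KFH}
G.~Kusano, K.~Fukumizu and Y.~Hiraoka.
Kernel method for persistence diagrams via kernel embedding and weight factor.
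arXiv:1706.03472.

\bibitem{Ostrowski}
A.~Ostrowski.
Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies.
\emph{Acta Math.} 78 (1946), 315--318.

\bibitem{Teicher}
H.~Teicher.
Identifiability of finite mixtures.
\emph{Ann. Math. Statist.} 34 (1963), 1265--1269.

\bibitem{YS}
S.~J.~Yakowitz and J.~D.~Spragins.
On the identifiability of finite mixtures.
\emph{Ann. Math. Statist.} 39 (1968), 209--214.

\end{thebibliography}

\end{document}
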